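\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\Tb}{\overline{\mathrm T}}
\newcommand{\Top}{\operatorname{Top}}

\title{A Lyapunov-based Approach to Solving\\ Black-Box Bellman Equations at Any Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe, robust and risk-sensitive dynamic programming all require the fixed point of a monotone, sup-norm nonexpansive Bellman operator. A single backup is often an optimization problem in its own right, so the operator is available only as a black box. Value iteration then pays a factor of the horizon, and the general methods that avoid this factor take quasi-polynomial time. We give a deterministic \emph{polynomial-time} algorithm for every operator built from black-box backups of bounded fan-in. For $s$ backups with at most $k$ inputs each, it reaches residual $\varepsilon$ in time $k^{O(k)}(s\log(1/\varepsilon))^{O(1)}$, with no assumption of convexity, smoothness or discounting. For arbitrary dense operators on $n$ states we obtain time $n^{O(\log n)}\log^{O(1)}(1/\varepsilon)$. Both algorithms use a number of evaluations linear in $\log(1/\varepsilon)$, which is optimal. The method rewrites the Bellman equation as local Lyapunov constraints and learns a short list of relevant values for each local difference. Consequences include safe dynamic programming at a cost logarithmic in the horizon, and a polynomial-time algorithm for Kullback--Leibler robust MDPs at every discount factor.
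\end{abstract}

\section{Introduction}

A Lyapunov function certifies a global property of a policy through inequalities that can be checked one state at a time. Chow, Nachum, Duenez-Guzman and Ghavamzadeh \cite{chow} use this to make dynamic programming (DP) safe in constrained Markov decision processes (CMDPs). They construct a Lyapunov function for the constraint cost, keep the decisions that respect it, and solve the Bellman equation of the restricted model. Their iteration bounds grow at least linearly with the horizon $\Tb$. That is a serious cost when safety concerns rare events during a long operation.

For an explicit finite CMDP, linear programming avoids this cost \cite{altman}. The appeal of DP is that it survives where linear programming does not. Actions may be continuous, transitions may be chosen by an adversary, and expectations may be replaced by risk measures. All that remains of the backup is that it is monotone and nonexpansive. This raises a basic question: \emph{if one step can be solved efficiently, can the whole problem be solved efficiently, whatever the horizon?}

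Much is known for explicit models. Policy and strategy iteration are strongly polynomial at a fixed discount factor \cite{ye,hmz}, also for several robust models \cite{zhong}. In 2026, mean-payoff games were solved in quasi-polynomial time \cite{oaimpg} and then in polynomial time (see \cite{lu}). Linear programming was solved in strongly polynomial time \cite{oailp}, and the values of finite concurrent stochastic games were approximated in polynomial time \cite{concurrent}. These results concern finite tables of coefficients.

For black-box operators, Chen, Li and Yannakakis \cite{cly} proved that polynomially many \emph{evaluations} suffice, but they choose each evaluation point by brute force. The time-efficient algorithms of \cite{batziou,cly2} pay a power of $\log(1/\varepsilon)$ that grows with the dimension. Soleymani and Farina \cite{sf} give a quasi-polynomial algorithm, which also covers non-monotone maps. To our knowledge, polynomial time was open even for black-box backups with a bounded number of inputs. For dense operators, we know of no earlier time bound of the form $f(n)\log^{O(1)}(1/\varepsilon)$ with an absolute exponent.

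This paper makes four contributions. First, we reduce any Bellman equation to a system of local Lyapunov constraints, and show how to learn a polynomial-size discretization of that system. Second, we solve sparse systems in polynomial time by reducing them to mean-payoff games (Theorem~\ref{thm:sparse}). Third, we solve dense systems in time $n^{O(\log n)}\log^{O(1)}(1/\varepsilon)$ (Theorem~\ref{thm:dense}). Fourth, we apply the method to safe DP and to robust MDPs. We do not obtain polynomial time for arbitrary dense black boxes, and that case remains open.

Several ingredients come from earlier work. The reweighting is in the style of Littlestone \cite{littlestone} and Clarkson \cite{clarkson}. The link between min--max inequalities and mean-payoff games is classical \cite{agg}, and reasoning about the coordinate of largest error is central to \cite{cly}. The dense case uses the rounding theorem of Frank and Tardos \cite{ft} and a version of the recursion of \cite{oaimpg}. What is new is the learned discretization, the counting argument for sparse systems, and the resulting bounds.

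\section{Preliminaries}

Let $\X$ be a set of $n\ge2$ states. All norms are sup norms, and inequalities between vectors hold coordinatewise. A \emph{backup} is a function $g:\R^j\to\R$ that is nondecreasing in every argument and satisfies $|g(y)-g(z)|\le\|y-z\|$. A \emph{Bellman operator} is a map $T:\R^\X\to\R^\X$ whose coordinates are backups.

We assume that $T$ is computed by a known acyclic circuit with $s\ge n$ gates. Each gate is an unknown backup with at most $k$ inputs, where $k\ge2$. An \emph{evaluation} returns the value of one gate at a rational point, to a requested accuracy. Every Bellman operator has such a circuit with $s=k=n$. Appendix~\ref{app:examples} gives examples with small $k$, including some with dense transitions.

\begin{quote}
{\bf Problem $\mathcal{FIX}$:} We are given $\varepsilon\in(0,1)$ and an integer $B\ge1$. We are promised that $|g(0)|\le B$ for every gate $g$, and that $T$ has a fixed point $V^*$ with $\|V^*\|\le B$. Find $V$ with $\|T[V]-V\|\le\varepsilon$.
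\end{quote}

Write $\beta=\lceil\log_2(2B/\varepsilon)\rceil$. Running times count bit operations outside the evaluations. In a model with horizon $\Tb$, residual $\varepsilon$ gives error at most $\varepsilon\Tb$. The horizon therefore enters $\beta$ only through its logarithm.

\section{A Lyapunov Approach for Solving Bellman Equations}\label{sec:approach}

A \emph{Lyapunov system} has $N$ nodes and $M$ constraints. Each constraint $c$ has a \emph{head} node $v$, \emph{tail} nodes $u_1,\dots,u_j$, and an upward closed set $G_c\subseteq\Z^j$. A function $L\in\Z^N$ satisfies $c$ if its \emph{drop vector} lies in that set:
\[
(L_v-L_{u_1},\dots,L_v-L_{u_j})\in G_c .
\]
A \emph{solution} satisfies every constraint. We access $G_c$ only by membership \emph{tests}, and call its elements \emph{accepted}. The system has \emph{range} $R$, a positive integer, if it has a solution $L^*$ with $\max L^*-\min L^*\le R$.

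The model for this definition is the Lyapunov condition $T[L]\le L$, which stays true at a state when the drops out of that state increase. Pairing it with the reverse inequality captures the whole Bellman equation.

\begin{lemma}\label{lem:reduction}
Problem $\mathcal{FIX}$ reduces to finding any solution of a Lyapunov system with $N,M\le5s$, at most $k+1$ tails per constraint, and a known range $R$ with $\log R=O(\beta+\log s)$. Each test costs at most one evaluation and a scan of the earlier tests.
\end{lemma}

The proof is in Appendix~\ref{app:reduction}. Our main results are as follows.

\begin{theorem}\label{thm:sparse}
A deterministic algorithm solves Problem $\mathcal{FIX}$ with $k^{O(k)}s^{O(1)}\beta$ evaluations and running time $k^{O(k)}(s\beta)^{O(1)}$. In particular, it runs in polynomial time whenever $k=O(\log s/\log\log s)$.
\end{theorem}

\begin{theorem}\label{thm:dense}
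For an arbitrary Bellman operator on $n$ states, a deterministic algorithm solves Problem $\mathcal{FIX}$ with $n^{O(\log n)}\beta$ evaluations of its coordinates and running time $n^{O(\log n)}\beta^{O(1)}$.
\end{theorem}

All hidden constants are absolute. The linear dependence on $\beta$ is needed already in one dimension. To see this, take $T_\theta[v]=v+\operatorname{median}(-2\varepsilon,\theta-v,2\varepsilon)$ for values $\theta\in[-B,B]$ spaced $4\varepsilon$ apart. No answer is correct for two of these maps. For all but at most one of them, an evaluation at $v$ reveals only the sign of $\theta-v$.

The obstacle to both theorems is that a drop can take exponentially many values. We remove it by learning which values matter. Call a pair $e$ consisting of a constraint and one of its tails an \emph{arc}, and let $E$ be the number of arcs. Fix a solution $L^*$ as above, and let $x_e\in[-R,R]$ be its unknown drop on $e$.

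For each arc we keep positive weights $w_e(t)$ on the integers $t\in[-R,R]$, all initially $1$. A \emph{phase} has three steps.
\begin{enumerate}
\item Form a list of \emph{breakpoints} $-R=b_{e,0}<\dots<b_{e,m_e}=R$ for each arc. It consists of $\pm R$ and, for $j=1,\dots,4E-1$, the first integer at which the cumulative weight reaches a fraction $j/(4E)$ of the total. Thus $m_e\le4E$. The open intervals $(b_{e,i},b_{e,i+1})$ are the \emph{gaps} of $e$.
\item Obtain $J$ \emph{guesses} from a subroutine. A guess names at most one gap of each arc. It \emph{hits} if, for some arc $e$, the named gap contains $x_e$.
\item Multiply $w_e(t)$ by $J$ plus the number of guesses whose gap for $e$ contains $t$.
\end{enumerate}

\begin{lemma}\label{lem:weights}
Let $x_1,\dots,x_E$ be any integers in $[-R,R]$. If at least half of the guesses hit in each of the first $m$ phases, then $m\le7E\ln(2R+1)$. Steps 1 and 3 of the first $m$ phases take time polynomial in $E$, $J$, $m$ and $\log R$.
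\end{lemma}

The proof is in Appendix~\ref{app:weights}. The algorithm never needs to know which guess hit, or on which arc. It remains to build a subroutine that either solves the system or hits.

\section{Dynamic Programming Using Lyapunov Systems}\label{sec:algorithms}

Fix the breakpoints of one phase. The \emph{index} of $q\in\R\cup\{+\infty\}$ on arc $e$ is the largest $i$ with $b_{e,i}\le q$, or $-1$ if there is none. For a vector $i$ of nonnegative indices on the arcs of a constraint, let $b(i)$ be the corresponding vector of breakpoints. Let $i_e^*$ be the smallest $i$ with $b_{e,i}\ge x_e$. Upward closure gives
\begin{equation}\label{eq:accept}
i\ge i^*\text{ on the arcs of }c\quad\Longrightarrow\quad b(i)\in G_c .
\end{equation}

A \emph{finite model} assigns to each constraint a nonempty finite set of integer vectors, called \emph{terms}. A function satisfies the constraint in the model if its drop vector dominates a term. When all terms are accepted, every solution of the model solves the original system. The following standard alternative is proved in Appendix~\ref{app:alternative}.

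\begin{lemma}\label{lem:alternative}
Consider a finite model whose terms have entries in $[-W,W]$. Solving one mean-payoff game of polynomial size yields one of the following.
\begin{enumerate}
\item[(a)] An integer solution of the model.
\item[(b)] An \emph{obstruction}: a nonempty node set $S$, a constraint $c(v)$ with head $v$ for each $v\in S$, and a function $Y$ whose drop vector on each $c(v)$ dominates no term. On $S$, the values of $Y$ lie in $\frac1N\Z\cap[-N(W+1),0]$. Outside $S$ they are $-\infty$.
\end{enumerate}
Call the system \emph{complete} if each node heads exactly one constraint, whose tails are all the other nodes. In that case $S$ contains every node.
\end{lemma}

For sparse systems we grow a model by repeatedly answering its obstructions. Put $\lambda=\lfloor\log_2(4E)\rfloor+2$, and let $\kappa$ bound the number of tails of a constraint.

\begin{algorithm}[ht]
\caption{One phase for a sparse system}\label{alg:sparse}
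\begin{algorithmic}
\STATE {\bf Input:} The breakpoints. Give each constraint the single term $(R,\dots,R)$.
\FOR{$J=2M\lambda^\kappa$ rounds}
\STATE {\bf Step 0:} Apply Lemma~\ref{lem:alternative}. If it gives a solution, {\bf return} that solution.
\STATE {\bf Step 1:} For each $v\in S$, compute the index vector $i$ of the drops of $Y$ on $c(v)$. The guess of this round names $(b_{e,i_e},b_{e,i_e+1})$ for every such arc with $0\le i_e<m_e$.
\STATE {\bf Step 2:} For each $v\in S$, test all vectors $b(i-a)$ with $a_e\in\{0,1,2,4,8,\dots\}$ and $a\le i$. Add the accepted ones to the terms of $c(v)$.
\ENDFOR
\STATE {\bf Return} the $J$ guesses.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:sparse}
Algorithm~\ref{alg:sparse} returns a solution of the system, or $J$ guesses of which at least half hit. It makes at most $2MN\lambda^{2\kappa}$ tests.
\end{proposition}

The proof is in Appendix~\ref{app:sparse}. The idea is to look at the node where $Y-L^*$ is largest. There the drops of $Y$ dominate those of $L^*$, so either the guess hits or $i\ge i^*$. In the second case, one of the new terms removes the leading binary digit from every entry of $i-i^*$. That term prevents the same pattern of bit lengths from occurring again.

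For dense systems there are too many terms to store. But the model consisting of \emph{all} accepted vectors $b(i)$ uses only polynomially many distinct numbers. We replace them by numbers with $N^{O(1)}$ bits, which makes the search independent of $R$. First make the system complete by taking the conjunction of the constraints with a common head. Then $E=N(N-1)$, and each new test costs at most $M$ old ones.

\begin{algorithm}[ht]
\caption{One phase for a complete system}\label{alg:dense}
\begin{algorithmic}
\STATE {\bf Input:} The breakpoints.
\STATE {\bf Step 0:} Using Fact~\ref{fact:ft}, compute integers $\tilde b_{e,i}$ with $N^{O(1)}$ bits that preserve the sign of every integer combination of breakpoints whose coefficients have $\ell_1$ norm at most $N$. The \emph{compressed model} has the term $\tilde b(i)$ whenever $b(i)$ is accepted.
\STATE {\bf Step 1:} Search for a solution of the compressed model, using Lemma~\ref{lem:solver}. If there is one, convert it to a solution of the system and {\bf return} that solution.
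\STATE {\bf Step 2:} Otherwise, use Lemma~\ref{lem:solver} to find a real function $Y$ that violates every constraint of the compressed model. Let $i_e$ be the index of its drop on $e$ in the list $\tilde b_e$.
\STATE {\bf Return} the guess that names $(b_{e,i_e},b_{e,i_e+1})$ whenever $0\le i_e<m_e$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:dense}
Algorithm~\ref{alg:dense} returns a solution of the system or a guess that hits. It makes $N^{O(\log N)}$ tests and takes time $N^{O(\log N)}(\log 2R)^{O(1)}$.
\end{proposition}

The proof is in Appendix~\ref{app:dense}. Combining the two propositions with Lemmas~\ref{lem:reduction} and~\ref{lem:weights} gives Theorems~\ref{thm:sparse} and~\ref{thm:dense}; see Appendix~\ref{app:theorems}.

\subsection{Safe and Robust DP Algorithms}

The statements in this subsection are proved in Appendix~\ref{app:applications}.

\paragraph{Safe DP.}
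Suppose that each state $x$ has at most $k$ possible successors. The agent picks a decision $a$, possibly randomized, from an arbitrary set. An adversary then picks a substochastic transition vector $p$ from an arbitrary set $\mathcal P(x,a)$. The objective cost $c$ and the constraint cost $d$ take values in $[0,1]$. Assume that the expected termination time is at most $\Tb$ under all strategies, and that the extrema below are attained.

For a stationary policy $\pi$, let $\mathcal C_\pi$ and $\mathcal D_\pi$ be the worst-case expected totals of $c$ and $d$. As in \cite{chow}, a function $L$ induces the decision sets
\[
\mathcal F_L(x)=\Big\{a:\ d(x,a)+\max_{p\in\mathcal P(x,a)}p\cdot L\le L(x)\Big\}.
\]
Call $L$ a \emph{Lyapunov function} if all these sets are nonempty. A \emph{one-state problem} is the min--max of a single backup, over all decisions or over $\mathcal F_L(x)$.

\begin{corollary}\label{cor:safe}
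Let $\varepsilon\in(0,1)$. Each of the following can be computed with $k^{O(k)}n^{O(1)}\log(2\Tb/\varepsilon)$ one-state problems, in time polynomial in that bound.
\begin{enumerate}
\item[(i)] A Lyapunov function with $L\le\inf_\pi\mathcal D_\pi+\varepsilon$.
\item[(ii)] For any given Lyapunov function $L$, a policy $\pi\in\mathcal F_L$ with $\mathcal D_\pi\le L$ and $\mathcal C_\pi\le\inf_{\pi'\in\mathcal F_L}\mathcal C_{\pi'}+\varepsilon$.
\end{enumerate}
\end{corollary}

The safety bound $\mathcal D_\pi\le L$ is exact. Optimality in (ii) is relative to the policies induced by $L$.

\paragraph{Robust DP with dense transitions.}
Some robust backups have small circuits once a Lagrange multiplier is fixed. Lemma~\ref{lem:weights} can learn the multipliers as well.

\begin{proposition}\label{prop:parameter}
Let $T[V](x)=\min_{1\le a\le A}\min_{\theta\in\Z\cap[-R,R]}g_{x,a,\theta}(V)$, where $g_{x,a,\theta}(V)$ is convex in $\theta$ and $(1-\gamma)$-Lipschitz in $V$. Suppose that each $g_{x,a,\theta}$ has an efficiently constructible circuit of at most $s$ backups $g$, each of bounded fan-in and with $|g(0)|\le B$. Then the fixed point of $T$ can be approximated within $\varepsilon$ with time and evaluations polynomial in $n$, $A$, $s$ and $\log(2BR/(\gamma\varepsilon))$.
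\end{proposition}

\begin{corollary}\label{cor:kl}
Consider a finite MDP with rational transitions $P$, rational costs $c\in[0,1]$, and rational $\gamma\in(0,1)$ and $\rho>0$. The solution of
\[
V(x)=\min_a\Big[c(x,a)+(1-\gamma)\max_{p:\ \mathrm{KL}(p\,\|\,P(\cdot|x,a))\le\rho}p\cdot V\Big]
\]
can be computed within $\varepsilon$ in time polynomial in the binary input length and $\log(1/\varepsilon)$. No sparsity is assumed, and $\gamma$ is part of the input.
\end{corollary}

\section{Conclusion}

For Bellman operators built from local backups, solving one step efficiently is enough to solve the whole problem efficiently, at any horizon. For dense operators, the superpolynomial part of the cost depends only on the number of states. Two theoretical questions remain: whether the factor $n^{O(\log n)}$ can be removed, and whether the same bounds hold without monotonicity. The polynomials here have not been optimized, so a practical version of the method is also left for future work.

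\appendix

\section{Local Backups in Planning Problems}\label{app:examples}

\paragraph{Few successors.}
If each state has at most $k$ successors, each coordinate of $T$ is a single gate. That gate may optimize over continuous actions and nonconvex uncertainty sets, solve a simultaneous-move game, apply a monetary risk measure, or enforce any number of fixed Lyapunov constraints. Grid worlds such as the one in \cite{chow} are of this kind. With finitely many actions, it is enough that each state--action pair has at most $k$ successors.

\paragraph{Dense transitions.}
A minimum, maximum or expectation over many states is a tree of binary backups. So is the entropic backup $\mu\ln\sum_jp_je^{V_j/\mu}$, using gates
\begin{equation}\label{eq:lse}
(y,z)\mapsto\mu\ln\big(\alpha e^{y/\mu}+(1-\alpha)e^{z/\mu}\big),\qquad 0<\alpha<1 .
\end{equation}
Finite turn-based models with risk-sensitive or entropy-regularized players therefore have $k=2$.

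\section{Existing Results Used in the Proofs}

In a mean-payoff game, Max and Min move a token along the integer-weighted edges of a finite directed graph without sinks. Each vertex belongs to one player, who chooses the next edge. The payoff to Max is the long-run average weight.

\begin{fact}[\cite{em,lu}]\label{fact:mpg}
Both players have positional strategies that are optimal from every vertex \cite{em}. The values and such strategies can be computed in deterministic polynomial time (\cite{lu}, in the case of no random positions).
\end{fact}

Theorem~\ref{thm:dense} uses only the first sentence of Fact~\ref{fact:mpg}. Theorem~\ref{thm:sparse} uses the second only in Step 0 of Algorithm~\ref{alg:sparse}.

\begin{fact}[\cite{ft}]\label{fact:ft}
Given $b\in\mathbb Q^D$ and a positive integer $N$, one can compute in polynomial time a vector $\tilde b\in\Z^D$ with $\|\tilde b\|\le2^{4D^3}(N+1)^{D(D+2)}$ such that $z\cdot b$ and $z\cdot\tilde b$ have the same sign for every $z\in\Z^D$ with $\|z\|_1\le N$.
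\end{fact}

We also use two elementary observations.

\paragraph{Difference constraints.}
Suppose that an integer-weighted digraph has no cycle of positive weight. Let $L_v$ be the largest weight of a walk starting at $v$, allowing the empty walk. Then $L_v-L_u\ge q$ for every edge $v\to u$ of weight $q$. The Bellman--Ford algorithm computes $L$.

\paragraph{Comparison.}
Let $T'$ be monotone and $(1-\gamma)$-Lipschitz, with fixed point $V'$. For $\delta\ge0$,
\begin{equation}\label{eq:compare}
U\ge T'[U]-\delta\ \Rightarrow\ U\ge V'-\delta/\gamma,
\qquad
U\le T'[U]+\delta\ \Rightarrow\ U\le V'+\delta/\gamma .
\end{equation}
For the first claim, suppose $D=\max(V'-U)>0$. Then $V'=T'[V']\le T'[U]+(1-\gamma)D\le U+\delta+(1-\gamma)D$, so $\gamma D\le\delta$. The second claim is symmetric.

\section{Proofs of the Results in Sections \ref{sec:approach} and \ref{sec:algorithms}}

\subsection{Proof of Lemma \ref{lem:reduction}}\label{app:reduction}

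\paragraph{Discounting.}
Let $\gamma$ be the largest power of two that is at most $\varepsilon/(4B)$. Let $V'$ be the fixed point of $T'=(1-\gamma)T$. From $\|V'-V^*\|\le(1-\gamma)\|V'-V^*\|+\gamma B$ we get $\|V'-V^*\|\le B$. Hence
\[
\|T[V']-V'\|=\gamma\|T[V']\|\le2\gamma B\le\varepsilon/2 .
\]
It therefore suffices to find a point within $\varepsilon/4$ of $V'$.

Append $n$ output gates that multiply by $1-\gamma$. The resulting circuit for $T'$ has at most $2s$ gates. Identify the input wire of state $x$ with the output gate of state $x$. Let $z^*$ be the value of gate $z$ on input $V'$. This is consistent with the identification, and $|z^*|\le(s+2)B$.

\paragraph{The system.}
Let $\eta$ be the largest power of two that is at most $\gamma\varepsilon/(24s)$. Create a node $0$, and nodes $z^+$ and $z^-$ for each gate $z$. For $L\in\Z^N$ define
\[
U_z=\eta(L_{z^+}-L_0),\qquad W_z=\eta(L_0-L_{z^-}).
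\]
If gate $z$ applies $g$ to the wires $z_1,\dots,z_j$, consider
\begin{equation}\label{eq:system}
U_z-g(U_{z_1},\dots,U_{z_j})\ge-\sigma,\qquad g(W_{z_1},\dots,W_{z_j})-W_z\ge-\sigma .
\end{equation}
The first constraint has head $z^+$ and tails $0,z_1^+,\dots,z_j^+$. In terms of the drops $q_0,\dots,q_j$, its left side is
\[
\eta q_0-g\big(\eta(q_0-q_1),\dots,\eta(q_0-q_j)\big).
\]
This is nondecreasing in $q_1,\dots,q_j$ because $g$ is monotone, and in $q_0$ because $g$ is nonexpansive. The second constraint has head $z^-$ and tails $0,z_1^-,\dots,z_j^-$. Its left side is $\eta q_0+g(\eta(q_1-q_0),\dots,\eta(q_j-q_0))$, which is nondecreasing for the same reasons.

For each state $x$ we also require $U_x\le W_x$. This says $(L_0-L_{x^+})+(L_0-L_{x^-})\ge0$, an upward closed constraint with head $0$.

Set $L_0^*=0$, and let $L^*_{z^+}=-L^*_{z^-}$ be an integer nearest to $z^*/\eta$. This solves the system with $\sigma=\eta$. So $R=\lceil2(s+2)B/\eta\rceil+1$ is a valid range.

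Conversely, take any solution with $\sigma=3\eta$, and restrict $U$ and $W$ to the states. Induction along the circuit gives $U\ge T'[U]-6s\eta$ and $W\le T'[W]+6s\eta$. By \eqref{eq:compare},
\[
V'-\varepsilon/4\le U\le W\le V'+\varepsilon/4 ,
\]
so $U$ solves Problem $\mathcal{FIX}$.

\paragraph{Inexact evaluations.}
For a constraint in \eqref{eq:system}, let $G^-\subseteq G^+$ be the sets given by $\sigma=\eta$ and $\sigma=3\eta$. Answer a test as follows. Accept if the vector dominates one accepted earlier. Reject if it is dominated by one rejected earlier. Otherwise evaluate the left side to accuracy $\eta$, and accept if the result is at least $-2\eta$.

By induction, accepted vectors lie in $G^+$, rejected vectors lie outside $G^-$, and no rejected vector dominates an accepted one. So every finite sequence of answers agrees with an upward closed set between $G^-$ and $G^+$, namely the upward closure of $G^-$ and the accepted vectors. Each such choice gives a system of range $R$. A deterministic algorithm for these systems therefore stops within its usual bound, and its output is a solution with $\sigma=3\eta$. \qed

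\subsection{Proof of Lemma \ref{lem:weights}}\label{app:weights}

Normalize $w_e$ to a probability vector $p_e$, and put $\Phi=\prod_ep_e(x_e)$. Initially $\Phi=(2R+1)^{-E}$, and always $\Phi\le1$. Let $f_e(t)$ be the fraction of guesses whose gap for $e$ contains $t$. A phase multiplies $\Phi$ by
\[
\prod_e\frac{1+f_e(x_e)}{1+\sum_tp_e(t)f_e(t)} .
\]
If at least half of the guesses hit, then $\sum_ef_e(x_e)\ge1/2$, so the numerators have product at least $3/2$. Every gap has probability at most $1/(4E)$, so the denominators have product at most $\exp(1/4)$. Thus $\ln\Phi$ increases by at least $\ln(3/2)-1/4>1/7$. This gives the bound on $m$.

After $m$ phases, $w_e$ is a step function with at most $2Jm+1$ pieces and integer values at most $(2J)^m$. We store the pieces and locate breakpoints by binary search. \qed

\subsection{Proof of Lemma \ref{lem:alternative}}\label{app:alternative}

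Consider the following game. At a node $v$, Max takes a self-loop or chooses a constraint with head $v$. At a constraint, Min chooses a term $q$. These moves have weight zero. At a term, Max chooses a tail $u_j$ and moves there with weight $q_j$. Fix optimal positional strategies.

Suppose that every node has value at most zero. Min's strategy selects one term for each constraint. The resulting digraph on the nodes has no positive cycle, since Max could repeat such a cycle forever. Its difference constraints give (a).

Otherwise let $S$ be the set of nodes of positive value. At $v\in S$, Max's strategy cannot take the self-loop, so it selects a constraint $c(v)$. For each term $q$ of $c(v)$, it selects a tail $u_j$. This tail lies in $S$, because finitely many moves do not affect the payoff. Draw an edge $v\to u_j$ of weight $q_j$ for each such term.

Min can repeat any cycle of this digraph. So every cycle has positive weight, and hence weight at least $1$. Subtracting $1/N$ from each edge therefore creates no negative cycle. Let $Y_v$ be the least modified weight of a walk from $v$, allowing the empty walk. Then $Y$ has the stated bounds, and $Y_v-Y_{u_j}\le q_j-1/N$ on every edge. No term of $c(v)$ is dominated, which gives (b).

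In a complete system Max can force the token from any node to any other. So all nodes have the same value. \qed

\subsection{Proof of Proposition \ref{prop:sparse}}\label{app:sparse}

The initial terms are accepted by \eqref{eq:accept}, and later terms are tested. Any solution returned is therefore valid. Different nodes of $S$ have different constraints, so each round names at most one gap per arc.

Consider a round whose guess does not hit. Choose $v\in S$ maximizing $Y_v-L_v^*$, and put $c=c(v)$. On each arc $e$ of $c$, with tail $u$, the drop of $Y$ satisfies
\[
q_e=Y_v-Y_u\ge L_v^*-L_u^*=x_e .
\]
This includes the case $u\notin S$, where $q_e=+\infty$. In particular $i_e\ge0$. If $i_e<i_e^*$, then $i_e<m_e$ and
\[
b_{e,i_e}<x_e\le q_e<b_{e,i_e+1},
\]
which would be a hit. Hence $h=i-i^*\ge0$ on the arcs of $c$.

Let $\ell_e$ be the bit length of $h_e$, with $\ell_e=0$ when $h_e=0$. Call $(c,\ell)$ the \emph{type} of the round. Since $h_e\le4E$, there are at most $M\lambda^\kappa$ types. We claim that no type occurs twice.

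Put $a_e=2^{\ell_e-1}$ if $\ell_e>0$, and $a_e=0$ otherwise. Then $0\le h-a\le a$. By \eqref{eq:accept}, Step 2 adds the term $b(i-a)$ to $c$. A later round of the same type would have an index vector $i'$ with
\[
i'-i^*\ge a\ge h-a,\qquad\text{that is,}\qquad i'\ge i-a .
\]
Its drop vector on $c$ would dominate the stored term. This contradicts the definition of an obstruction.

So at most $M\lambda^\kappa=J/2$ rounds fail to hit. Each $a_e$ has at most $\lambda$ possible values, so the number of tests is at most $JN\lambda^\kappa$. \qed

\subsection{A Solver for Systems of Small Range}\label{app:solver}

The next lemma is a black-box form of the quasi-polynomial method of \cite{oaimpg}. The idea of two passes followed by a reweighting of coordinate masses comes from that work, and it resembles the precision parameters of \cite{parys}. We prove the version we need.

\begin{lemma}\label{lem:solver}
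Given a complete Lyapunov system with $N\ge2$ and an integer $W\ge1$, one can find a solution with $\max L-\min L\le W$, or decide that there is none. The time and the number of tests are $(N\log_2 2W)^{O(\log N)}$.
\end{lemma}

\begin{proof}
Take the finite model whose terms are the accepted vectors with entries in $[-W,W]$. Its integer solutions are exactly the desired ones. A real vector $q$ dominates a term if and only if $q\ge-W$ and $\min(\lfloor q\rfloor,W)$ is accepted. This takes one test.

For $V\in\Z^N$, let $\mathrm{Acc}(V)$ be the set of nodes at which the drop vector of $V/N$ dominates a term. Then
\begin{equation}\label{eq:mono}
v\in\mathrm{Acc}(V)\ \text{ and }\ v\in\arg\max(V'-V)\quad\Longrightarrow\quad v\in\mathrm{Acc}(V').
\end{equation}
Below, $X$ denotes any integer vector for which $\mathrm{Acc}(X)$ contains every node, and $Y$ any integer vector with $\mathrm{Acc}(Y)=\emptyset$. By Lemma~\ref{lem:alternative}, a vector of one of these two kinds exists with oscillation at most $N^2(W+1)$.

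Write $\Top_K(Z)=\{v:Z_v>\max Z-K\}$. For positive mass vectors $\alpha$ and $\omega$, write $\alpha(S)=\sum_{v\in S}\alpha_v$, and likewise for $\omega$. Let $K$ be a power of two. We claim that the output $P$ of $\textsc{Label}(U,K,\alpha,\omega)$, given in Algorithm~\ref{alg:label}, satisfies
\begin{align}
\alpha(\Top_{8K}(U-X))\le1&\ \Longrightarrow\ \Top_K(U-X)\subseteq P,\label{eq:X}\\
\omega(\Top_{8K}(Y-U))\le1&\ \Longrightarrow\ \Top_K(Y-U)\cap P=\emptyset.\label{eq:Y}
\end{align}
Let $r$ be the least nonnegative integer with $(4/3)^r\min_v\alpha_v\omega_v>1$. We use induction on $r$ and then on $K$. Every recursive call lowers $r$, except the call that defines $G$, which keeps $r$ and halves $K$. Fix an $X$ or a $Y$ that satisfies the corresponding hypothesis.

\emph{Base cases.} If $K\le1$, then $\Top_K$ is the set of maximizers, and \eqref{eq:mono} gives both claims. If $r=0$, the nodes in \eqref{eq:X} have $\alpha_v\le1$. The nodes in \eqref{eq:Y} have $\omega_v\le1$, and hence $\alpha_v>1$.

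\emph{Masses at nearby points.} The step $\eta$ divides $2K$, so both passes keep $\|V-U\|\le2K$. Thus $\Top_{4K}(V-X)\subseteq\Top_{8K}(U-X)$, and likewise for $Y$. So the induction hypothesis applies to $X$ throughout the first pass, to $Y$ throughout the second pass, and to both in the call that defines $G$. Also, $\Top_{K/16}=\Top_\eta$ on integer vectors.

\emph{First pass.} No node of $\Top_\eta(V-X)$ is raised, so $\max(V-X)$ never changes. A node of $\Top_K(U-X)$ therefore rises by less than $K$. Hence
\begin{equation}\label{eq:passX}
\Top_K(U-X)\cap H_1=\emptyset .
\end{equation}
Call $Y$ \emph{light} if $\omega(\Top_{K/2}(Y-V^1))\le3/4$, and \emph{heavy} otherwise. If $Y$ is light, the induction hypothesis applies to it in the last call of the pass. Every maximizer of $Y-V^1$ then lies outside the returned set. Since the pass stopped, each such node has $V^1_v=U_v+2K$. Thus $\max(Y-V^1)\le\max(Y-U)-2K$, which gives $\Top_K(Y-U)\subseteq H_1$.

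\emph{Second pass.} In the same way, $\max(Y-V)$ stays equal to $\max(Y-V^1)$, which is at most $\max(Y-U)$. The entries of $Y-V$ only increase during this pass. Hence
\begin{equation}\label{eq:passY}
\Top_K(Y-U)\cap H_2=\emptyset,\qquad \Top_{K/2}(Y-V^1)\subseteq\Top_{K/2}(Y-V^2).
\end{equation}
Call $X$ \emph{light} if $\alpha(\Top_{K/2}(V^2-X))\le3/4$, and \emph{heavy} otherwise. If $X$ is light, the last call returns every maximizer of $V^2-X$, so each such node has $V^2_v=U_v-2K$. Thus $\max(V^2-X)\le\max(U-X)-2K$, which gives $\Top_K(U-X)\subseteq H_2$.

\emph{Reweighting.} If $X$ is heavy, then $S=\Top_{8K}(U-X)$ satisfies $\alpha(S\cap G)>3/4$. Therefore
\[
\alpha'(S)=2\alpha(S)-\tfrac43\alpha(S\cap G)<1,
\]
and so $\Top_K(U-X)\subseteq P'$. If $Y$ is heavy, then by \eqref{eq:passY} the set $\Top_{8K}(Y-U)$ has $\omega$-mass more than $3/4$ outside $G$. The same calculation gives $\Top_K(Y-U)\cap P'=\emptyset$.

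In all cases, $\Top_K(U-X)$ lies in $P'\cup H_2$ and avoids $H_1$. The set $\Top_K(Y-U)$ avoids $H_2$, and it either lies in $H_1$ or avoids $P'$. This proves \eqref{eq:X} and \eqref{eq:Y}.

\emph{Cost.} The two passes make at most $32N+1$ and $64N+1$ calls. So a call has at most $99N$ children with smaller $r$, and one child with the same $r$ and half the value of $K$. The recursion has at most $(100N(1+\log_2K))^{r+1}$ calls.

\emph{Decision and search.} Take $U=0$, all masses equal to $1/N$, and the least power of two $K>N^2(W+1)$. Then $r=O(\log N)$. The output contains every node if the model has a solution, and is empty otherwise. To find a solution, bisect on each difference $L_v-L_1$ in turn. A lower bound on this difference is an upward closed condition at $v$, and an upper bound is one at node $1$. This takes $O(N\log 2W)$ decisions.
\end{proof}

\subsection{Proof of Proposition \ref{prop:dense}}\label{app:dense}

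There are at most $E(4E+1)=O(N^4)$ breakpoints. So Fact~\ref{fact:ft} gives $\|\tilde b\|\le W$ with $\log W=N^{O(1)}$. Since $N\ge2$, each list keeps its order. The sum of breakpoints along any simple cycle keeps its sign.

Every constraint of the compressed model has a term, by \eqref{eq:accept}. A real drop vector dominates a compressed term exactly when its index vector $i$ in the lists $\tilde b$ is nonnegative and $b(i)$ is accepted. This takes one test. Every solution of the compressed model has all drops at least $-W$, and hence oscillation at most $W$. So Lemma~\ref{lem:solver} finds a solution whenever one exists.

Suppose that it finds one, with indices $i_e$. Its drops sum to zero on each cycle, so the weights $\tilde b_{e,i_e}$ have no positive cycle. Then neither do the weights $b_{e,i_e}$. Solving these difference constraints gives a function whose drops dominate an accepted vector at every node. This is the solution returned in Step 1.

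Suppose that there is none. By Lemma~\ref{lem:alternative}, the compressed model has an obstruction $Y$ that is finite at every node. Then $-NY$ solves the complete system with the upward closed sets
\[
G'_v=\{q:\ -q/N\text{ dominates no compressed term at }v\},
\]
and it has oscillation at most $N^2(W+1)$. Lemma~\ref{lem:solver} finds some solution $Z$ of this system. Step 2 uses $Y=-Z/N$.

Assume that the resulting guess does not hit. At each node $v$, the drop vector of $Y$ dominates no compressed term. By \eqref{eq:accept}, some arc $e=(v,u)$ has $i_e<i_e^*$. For this arc,
\[
L_v^*-L_u^*=x_e\ge b_{e,i_e+1},\qquad Y_v-Y_u<\tilde b_{e,i_e+1}.
\]
The second inequality is the definition of the index. The first is immediate when $i_e=-1$. Otherwise it holds because $x_e>b_{e,i_e}$ and $x_e$ is outside the named gap.

Following one such arc from each node leads to a simple cycle. Summing around that cycle gives
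\[
\sum_e b_{e,i_e+1}\le0<\sum_e\tilde b_{e,i_e+1},
\]
which contradicts the preservation of signs. So the guess hits.

Both uses of Lemma~\ref{lem:solver} take $N^{O(\log N)}$ tests and steps. The remaining work is polynomial in $N$ and $\log 2R$ for each of them. \qed

\subsection{Proofs of Theorems \ref{thm:sparse} and \ref{thm:dense}}\label{app:theorems}

Apply Lemma~\ref{lem:reduction}, and run phases until a solution is returned. By Lemma~\ref{lem:weights} and either proposition, this happens within $7E\ln(2R+1)+1$ phases, where $\log R=O(\beta+\log s)$.

For Theorem~\ref{thm:sparse}, use Algorithm~\ref{alg:sparse} with $\kappa=k+1$ and $E\le5s\kappa$. Since $(\lambda/\kappa)^\kappa\le\exp(\lambda)$,
\[
\lambda^\kappa\le\kappa^\kappa\exp(\lambda)=k^{O(k)}s^{O(1)} .
\]
So a phase makes $k^{O(k)}s^{O(1)}$ tests. The same bound holds for the number of games it solves and for their numbers of vertices. The weights in these games have $O(\log 2R)$ bits. Fact~\ref{fact:mpg} now gives the time bound.

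For Theorem~\ref{thm:dense}, take $s=k=n$ and use Algorithm~\ref{alg:dense} with $J=1$. Here $N,M=O(n)$, so Proposition~\ref{prop:dense} gives the stated bounds.

The scans in Lemma~\ref{lem:reduction} add a number of vector comparisons quadratic in the number of tests. This preserves the form of both time bounds. \qed

\subsection{Proofs of the Applications}\label{app:applications}

\begin{proof}[Proof of Corollary \ref{cor:safe}]
Put $\delta=\varepsilon/(2\Tb)$ and $T_d[V](x)=\min_a\max_p[d(x,a)+p\cdot V]$. Let $T_c$ be the analogous operator for $c$, with $a$ restricted to $\mathcal F_L(x)$. Both operators have $n$ gates of fan-in at most $k$. The iterates of $T_d+\delta$ and of $T_c$ from zero are nondecreasing and bounded by $2\Tb$. So they converge to fixed points, and Theorem~\ref{thm:sparse} applies with $B=\lceil2\Tb\rceil$.

For (i), compute $L$ with residual at most $\delta$ for $T_d+\delta$. Then $L-2\delta\le T_d[L]\le L$. The upper bound says that $L$ is a Lyapunov function. By the lower bound, against any policy $\pi$ the adversary can choose $p$ with $d+p\cdot L\ge L-2\delta$ at every state. Summing expectations until termination gives $\mathcal D_\pi\ge L-2\delta\Tb=L-\varepsilon$.

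For (ii), compute $V$ with residual at most $\delta$ for $T_c$, and let $\pi\in\mathcal F_L$ be greedy for $V$. Summing the inequality that defines $\mathcal F_L$ gives $\mathcal D_\pi\le L$. Summing the two residual inequalities gives $\mathcal C_\pi\le V+\delta\Tb$, and $\mathcal C_{\pi'}\ge V-\delta\Tb$ for every $\pi'\in\mathcal F_L$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:parameter}]
Let $V^*$ be the fixed point, and let $\theta^*_{x,a}$ minimize $g_{x,a,\theta}(V^*)$. We run the phases of Lemma~\ref{lem:weights} for these $E=nA$ unknown integers. Put $\delta=\gamma\varepsilon/(2R+1)$.

In each phase, let $\hat T$ be the operator in which each $\theta$ is restricted to its breakpoints. It has a circuit of polynomial size and bounded fan-in, and its fixed point has norm at most $sB/\gamma$. Use Theorem~\ref{thm:sparse} to find $V$ with $\|\hat T[V]-V\|\le\delta$. Since $\hat T\ge T$, \eqref{eq:compare} gives $V\ge V^*-\varepsilon$.

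For each $(x,a)$, find a breakpoint $b_i$ at which $f(\theta)=g_{x,a,\theta}(V)$ is within $\delta$ of its minimum over the breakpoints. Make two guesses. The first names the gap to the left of each chosen breakpoint, and the second names the gap to its right, where these exist.

Suppose that neither guess hits. Then each $\theta^*_{x,a}$ is a breakpoint, or lies above $b_{i+1}$, or lies below $b_{i-1}$. In the second case, the slope of $f$ between $b_i$ and $b_{i+1}$ is at least $-\delta$. Convexity then gives $f(\theta^*_{x,a})\ge f(b_{i+1})-2R\delta$. The third case is symmetric. So in every case
\[
g_{x,a,\theta^*_{x,a}}(V)\ge\hat T[V](x)-2R\delta\ge V(x)-\gamma\varepsilon .
\]
The operator that uses only the parameters $\theta^*$ also has fixed point $V^*$. Applying \eqref{eq:compare} to it gives $V\le V^*+\varepsilon$.

By Lemma~\ref{lem:weights}, one of the first $\lfloor7E\ln(2R+1)\rfloor+1$ phases has no hit. The pointwise minimum of the vectors $V$ from these phases is therefore within $\varepsilon$ of $V^*$.
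\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:kl}]
By the standard duality for Kullback--Leibler balls \cite{iyengar}, the inner maximum equals $\inf_{\mu>0}f(\mu)$, where
\[
f(\mu)=\mu\rho+\mu\ln\sum_{x'}P(x'|x,a)e^{V(x')/\mu} .
\]
The function $f$ is convex. Its second term is nonincreasing in $\mu$ and lies between $\min V$ and $\max V$. The solution satisfies $0\le V^*\le1/\gamma$. So at $V^*$ the infimum is unchanged if we require $\mu\le1/(\gamma\rho)$.

Put $\tau=\gamma\varepsilon/(2\rho)$ and $R=\lceil1/(\gamma^2\varepsilon)\rceil$. Restrict $\mu$ to the values $\tau(\theta+R+1)$ for integers $|\theta|\le R$. This grid extends beyond $1/(\gamma\rho)$, and rounding $\mu$ up to it increases $f$ by at most $\tau\rho$. By \eqref{eq:compare}, the fixed point of the restricted operator is within $\varepsilon/2$ of $V^*$.

For fixed $\theta$, each backup is a tree of the binary gates \eqref{eq:lse}, followed by an affine gate. These gates can be evaluated in time polynomial in the bit length of their arguments and the number of digits requested, after factoring out the larger exponential. Apply Proposition~\ref{prop:parameter} with accuracy $\varepsilon/2$.
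\end{proof}

\section{Pseudo-code of the Labelling Recursion}

\begin{algorithm}[H]
\caption{$\textsc{Label}(U,K,\alpha,\omega)$}\label{alg:label}
\begin{algorithmic}
\STATE If $K\le1$, {\bf return} $\mathrm{Acc}(U)$.
\STATE If $\alpha_v\omega_v>1$ for all $v$, {\bf return} $\{v:\alpha_v\le1\}$.
\STATE Set $V\leftarrow U$ and $\eta\leftarrow\max(1,K/16)$.
\REPEAT
\STATE $P\leftarrow\textsc{Label}(V,K/16,\alpha,\frac43\omega)$. Add $\eta$ to each $V_v$ with $v\notin P$ and $V_v<U_v+2K$.
\UNTIL{no coordinate changes}
\STATE Set $V^1\leftarrow V$ and $H_1\leftarrow\{v:V^1_v\ge U_v+K\}$.
\REPEAT
\STATE $P\leftarrow\textsc{Label}(V,K/16,\frac43\alpha,\omega)$. Subtract $\eta$ from each $V_v$ with $v\in P$ and $V_v>U_v-2K$.
\UNTIL{no coordinate changes}
\STATE Set $V^2\leftarrow V$ and $H_2\leftarrow\{v:V^2_v\le U_v-K\}$.
\STATE $G\leftarrow\textsc{Label}(V^2,K/2,\alpha,\omega)$.
\STATE Set $(\alpha'_v,\omega'_v)\leftarrow(\frac23\alpha_v,2\omega_v)$ for $v\in G$, and $(\alpha'_v,\omega'_v)\leftarrow(2\alpha_v,\frac23\omega_v)$ for $v\notin G$.
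\STATE $P'\leftarrow\textsc{Label}(U,K,\alpha',\omega')$.
\STATE {\bf Return} $(P'\cup H_2)\setminus H_1$.
\end{algorithmic}
\end{algorithm}

\end{document}
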